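# Dimension and Inertia in the Last-Iterate Error of Outer Reflected Forward-Backward Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial outer reflected forward-backward algorithm finds a zero $x^*$ of $A+B+C$, where $A$ is maximal monotone, $B$ is monotone and $L_1$-Lipschitz, and $C$ is $\frac1{L_2}$-cocoercive. It evaluates $C$ at extrapolated points $z_n$, and the errors $\|Cz_n-Cx^*\|^2$ are summable. We ask how large the $n$-th error can be in $\mathbb R^d$, and how it depends on the inertial factor $\beta\in[0,1]$. We fix a stepsize $\lambda\le \frac1{4(L_1+L_2)}$ and normalize the starting error. The worst case is then at most $Kn^{-1/2-1/(2d+2)}$ and, for even $d\ge6$, at least $K^{-1}n^{-1/2-3/d}$, with $K$ independent of $n$ and $d$. For affine problems with $d\ge3$, its exact order is $\min\{d/n,n^{-1/2}\}$. Thus an error of order $n^{-1/2}$ needs dimension of order $\log n$ in general, but of order $\sqrt n$ for affine problems. For affine problems in arbitrary Hilbert spaces, we find the exact asymptotic constant, which is smallest at $\beta=1$.

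**Keywords:** three operator splitting; inertial extrapolation; last iterate; dimension dependence; worst-case rate.

**2010 MSC classification:** 47H05, 65K15, 68Q25, 90C25

## 1 Introduction

Let $H$ be a real Hilbert space. We are concerned with the problem

$$\text{find } x^*\in H\text{ such that } 0\in(A+B+C)(x^*),\tag{1}$$

in which $A$ is maximal monotone, $B$ is monotone and Lipschitz continuous, and $C$ is cocoercive. Problem (1) may have many solutions, but they all share the same vector $Cx^*$. In the LASSO problem, for instance, this vector is the gradient of the data term at the solution.

Malitsky and Tam [10] solved (1) with one evaluation of each operator per iteration, using a reflection term inside the resolvent. Csetnek et al. [6] placed the reflection outside the resolvent when $C=0$, and Yu et al. [12] extended their method to three operators. Shehu, Jolaoso, Okeke and Xu [11] then added inertia in the argument of $C$:

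$$\begin{cases}z_n=x_n+\beta(x_n-x_{n-1}),\\ x_{n+1}=J_{\lambda A}\big(x_n-\lambda(Bx_n+Cz_n)\big)-\lambda(Bx_n-Bx_{n-1}).\end{cases}\tag{2}$$

Their analysis starts from $\sum_n\|Cz_n-Cx^*\|^2<\infty$ [11, Lemma 3.5]. The best of the first $n$ errors is therefore $O(1/n)$, but one cannot tell which one it is without knowing $Cx^*$. Their experiments, in $\mathbb R^d$ for several $d$, also suggest that increasing $\beta$ is harmful. This leads to our question:

*How accurate is the last value $Cz_n$ in the worst case, as a function of the dimension $d$ and the inertial factor $\beta$?*

The closest results we know are those of Davis and Yin. For relaxed Peaceman-Rachford splitting in convex minimization, they bound the squared gradient error by $o(1/n)$ at the best iterate and by $o(n^{-1/2})$ at the last one [7, Theorem 2.1]. In [8] they obtain the same pair of rates for three-operator splitting under strong monotonicity. Golowich et al. [9] used rotations to separate the last iterate of the extragradient method from its averaged iterate. None of these bounds depends on the dimension.

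**Our Contributions:** Let $0\le\beta\le1$ and $0<\lambda\le\frac1{4(L_1+L_2)}$, a range which contains that of [11]. Let $E_d(n)$ be the worst value of $\|Cz_n-Cx^*\|^2$ in dimension $d$ for a normalized starting error. Let $E_d^{\rm aff}(n)$ be the worst value over affine problems.

- We prove $E_d(n)\le Kn^{-1/2-1/(2d+2)}$ and, for even $d\ge6$, $E_d(n)\ge K^{-1}n^{-1/2-3/d}$. So the exponent $1/2$ improves in every fixed dimension, but only by $\Theta(1/d)$. Already in $\mathbb R^8$, no uniform $O(1/n)$ bound holds.
- We prove that $E_d^{\rm aff}(n)$ has exact order $\min\{d/n,n^{-1/2}\}$ for $d\ge3$. Nonlinear problems therefore reach the order $n^{-1/2}$ in exponentially fewer dimensions than affine ones.
- We prove that
$$\lim_{n\to\infty}\sqrt n\,E_\infty^{\rm aff}(n)=\frac{L_2}{4\lambda\sqrt{\pi\left(1-\frac12\lambda L_2(1-\beta)^2\right)}}.$$
By this measure inertia is a strict, though modest, improvement.

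The upper bounds for general problems use the fact that a trajectory in $\mathbb R^d$ must nearly revisit earlier positions. The nonlinear lower bound hides a half-space which a quasi-periodic trajectory enters only just before time $n$.

## 2 Preliminaries

We use the terminology of [2]. In particular, $J_A=(I+A)^{-1}$, and every firmly nonexpansive map on $H$ is the resolvent of a maximal monotone operator. A linear map $C$ is $\frac1q$-cocoercive exactly when $\|I-\frac2qC\|\le1$. We write $\Delta s_n=s_n-s_{n-1}$.

The first lemma is a variant of Bruck's inequality for convex combinations [4], and is related to the transportation formula of [5].

**Lemma 2.1.** *Let $B$ be monotone and $p$-Lipschitz with $p>0$. Let $\{x_i\}$ be bounded and let $\{\alpha_i\}$ be probability weights. Put $\bar x=\sum\alpha_ix_i$, $\bar b=\sum\alpha_iBx_i$ and $\Gamma=\frac12\sum_{i,j}\alpha_i\alpha_j\langle Bx_i-Bx_j,x_i-x_j\rangle$. Then $\|\bar b-B\bar x\|^2\le4p\Gamma$.*

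*Proof.* For every $h\in H$,
$$0\le\sum_i\alpha_i\langle B(\bar x+h)-Bx_i,\bar x+h-x_i\rangle=\langle B(\bar x+h)-\bar b,h\rangle+\Gamma\le\langle B\bar x-\bar b,h\rangle+p\|h\|^2+\Gamma.$$
Take $h=(\bar b-B\bar x)/(2p)$. □

**Lemma 2.2** (Agmon's inequality)**.** *If $\{f_j\}\subset H$ is square summable, then*
$$\|f_n\|^4\le4\sum_{j\ge n}\|f_j\|^2\sum_{j\ge n}\|f_{j+1}-f_j\|^2.$$

*Proof.* Apply the Cauchy-Schwarz inequality to $\|f_n\|^2=\sum_{j\ge n}\langle f_j-f_{j+1},f_j+f_{j+1}\rangle$. □

The next lemma is a discrete form of an inequality of Borwein and Erdélyi [3].

**Lemma 2.3.** *If a real sequence $\{f_j\}_{j\ge0}$ satisfies a homogeneous linear recurrence of order $D$ with constant coefficients, then $f_n^2\le\frac D{n+1}\sum_{j\ge0}f_j^2$.*

*Proof.* Restrict the solutions of the recurrence to $\{0,\dots,n\}$, and let $P$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the resulting subspace. Its trace is at most $D$, so $P_{ii}\le D/(n+1)$ for some $i$. Every solution $g$ satisfies $g_i^2\le P_{ii}\sum_{j\le n}g_j^2$. Take $g_j=f_{j+n-i}$. □

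The following lemma uses the binomial expansion of an averaged operator, in the spirit of Baillon and Bruck [1].

**Lemma 2.4.** *Let $W\ge0$ be a quadratic form, let $S$ and $G$ be linear maps, and let $\gamma>0$. Suppose that $W(\xi)-W(S\xi)\ge\gamma W(\xi-S\xi)+\|G\xi\|^2$ for all $\xi$. Then*
$$\|GS^l\xi\|^2\le\frac{1+o(1)}{2\sqrt{\pi\gamma l}}\,W(\xi)\qquad(l\to\infty),$$
*where the term $o(1)$ depends only on $\gamma$ and $l$.*

*Proof.* Write $S=(1-\alpha)I+\alpha N$ with $\alpha=1/(1+\gamma)$. The hypothesis becomes $\|G\xi\|^2\le\alpha(W(\xi)-W(N\xi))$, so $\sum_k\|GN^k\xi\|^2\le\alpha W(\xi)$. Expand $S^l$ and apply the Cauchy-Schwarz inequality. The squares of the weights $\binom lk\alpha^k(1-\alpha)^{l-k}$ have sum
$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-\alpha+\alpha e^{i\theta}|^{2l}d\theta\sim\frac1{2\sqrt{\pi l\alpha(1-\alpha)}}.\qquad\square$$

**Lemma 2.5.** *Let $m\ge2$, $n\ge1$ and $h=\frac1{13}n^{-1/(2m+2)}$. There exist $\omega_1,\dots,\omega_m\in[0,1]$ such that*
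$$\varphi(s):=\Big(\frac1m\sum_{l=1}^m|1-e^{is\omega_l}|^2\Big)^{1/2}\ge h\quad\text{whenever }400h\le s\le h^2\sqrt n.$$

*Proof.* Choose the $\omega_l$ independently and uniformly. The representative $\xi_l\in(-\pi,\pi]$ of $s\omega_l$ modulo $2\pi$ has density at most $\max\{1,1/s\}$. If $\varphi(s)<2h$, then the vector $(\xi_l)$ lies in the ball of radius $\pi h\sqrt m$. This ball has volume at most $(\pi h\sqrt{2\pi e})^m\le(13h)^m$.

Hence the probability that $\varphi(jh)<2h$ for some integer $j\in[400,h\sqrt n]$ is at most
$$\sum_{j\ge400}(13/j)^m+h\sqrt n\,(13h)^m\le\frac{169}{399}+\frac1{13}<1.$$
Since $\varphi$ is $1$-Lipschitz, the claim follows. □

## 3 Main Results

**Assumption 3.1.** $A$ is maximal monotone, $B:H\to H$ is monotone and $L_1$-Lipschitz, $C:H\to H$ is $\frac1{L_2}$-cocoercive, and (1) has a solution $x^*$. Here $L_1,L_2>0$.

**Assumption 3.2.** $0\le\beta\le1$ and $0<\lambda\le\frac1{4(L_1+L_2)}$.

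Both assumptions hold from now on. We measure the starting error of (2) by
$$R^2=\|x_0-x^*+\lambda(Bx_{-1}-Bx^*)\|^2+\|x_0-x_{-1}\|^2.$$

**Definition 3.3.** Fix $L_1,L_2,\lambda,\beta$. Then $E_d(n)$ is the supremum of $\|Cz_n-Cx^*\|^2$ over all problems on $\mathbb R^d$, all solutions $x^*$, and all starting points with $R\le1$. The quantity $E_d^{\rm aff}(n)$ is the same supremum over problems in which the graphs of $A,B,C$ are affine subspaces. For $d=\infty$ we allow every real Hilbert space.

Both quantities are nondecreasing in $d$. The letter $K$ denotes positive constants that depend only on $\lambda,L_1,L_2$ and may change from line to line.

We translate the variable, subtract from each operator its value at the solution, and multiply the operators by $\lambda$. This reduces us to
$$\lambda=1,\qquad x^*=0,\qquad 0\in A0,\qquad B0=C0=0.$$
Now $B$ is $p$-Lipschitz and $C$ is $\frac1q$-cocoercive, where $p=\lambda L_1$, $q=\lambda L_2$ and $p+q\le\frac14$. Put $b_n=Bx_n$, $c_n=Cz_n$ and $y_n=J_A(x_n-b_n-c_n)$. In the original variables, $c_n=\lambda(Cz_n-Cx^*)$. We have
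$$y_n=x_{n+1}+\Delta b_n,\qquad z_n=x_n+\beta\Delta x_n,\qquad a_n=x_n-b_n-c_n-y_n,\tag{3}$$
with $a_n\in Ay_n$. Set $\zeta_n=(x_n,y_n,z_n,a_n,b_n,c_n)$ and define on $H^6$ the quadratic form
$$\Sigma(\zeta)=\langle a,y\rangle+\langle b,x\rangle+\langle c,z\rangle-\tfrac1q\|c\|^2\le\tfrac12\|\zeta\|^2.$$
Assumption 3.1 gives
$$\Sigma(\zeta_n)\ge0,\qquad\Sigma(\zeta_i-\zeta_j)\ge\langle b_i-b_j,x_i-x_j\rangle\ge0.\tag{4}$$

For any sequence in $H^6$, write
$$u_n=x_n+b_{n-1},\qquad g_n=c_n+\tfrac q2(y_n-z_n),\qquad V_n=\|u_n\|^2+\mu\|\Delta x_n\|^2,$$
where $\mu=7p^2+q+\frac1{32}<1$. The next lemma refines the energy estimates of [6, 11, 12]. We prove it in full because we apply it to sequences other than the iterates, and because the factor $\beta(1-\beta)$ in [11, (25)] should be $\beta(1+\beta)$.

**Lemma 3.4.** *Let a sequence in $H^6$ satisfy (3) at the index $n$. Put $e=\Delta x_n$, $e'=\Delta x_{n+1}$ and $w=\Delta b_n$. Then*
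$$\|u_n\|^2-\|u_{n+1}\|^2=2\Sigma(\zeta_n)+\tfrac2q\|g_n\|^2+Q,\tag{5}$$
*where $Q=\|e'+w\|^2+2\langle e'+w,w\rangle-\frac q2\|e'+w-\beta e\|^2$. If also $\|w\|\le p\|e\|+\varepsilon_n$ with $\varepsilon_n\ge0$, then*
$$V_n-V_{n+1}\ge2\Sigma(\zeta_n)+\tfrac1{64}\big(\|c_n\|^2+\|\Delta x_n\|^2\big)-19\varepsilon_n^2.\tag{6}$$

*Proof.* Put $r=e'+w$. By (3), $r=u_{n+1}-u_n=y_n-x_n=-(a_n+b_n+c_n)$, and $u_{n+1}=y_n+b_{n-1}$. Hence
$$\|u_n\|^2-\|u_{n+1}\|^2=\|r\|^2-2\langle r,u_{n+1}\rangle=\|r\|^2+2\langle r,w\rangle+2\langle a_n+c_n,y_n\rangle+2\langle b_n,x_n\rangle.$$
Moreover, $y_n-z_n=r-\beta e$ and
$$2\langle c_n,y_n\rangle=2\langle c_n,z_n\rangle-\tfrac2q\|c_n\|^2+\tfrac2q\|g_n\|^2-\tfrac q2\|y_n-z_n\|^2.$$
This proves (5).

Next we use the three bounds
$$\|r-\beta e\|^2\le2\|r\|^2+2\|e\|^2,\qquad2\langle e',w\rangle\ge-\tfrac14\|e'\|^2-4\|w\|^2,\qquad\|w\|^2\le\tfrac75p^2\|e\|^2+\tfrac72\varepsilon_n^2.$$
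They give
$$Q\ge\big(\tfrac12-\tfrac34q\big)\|e'\|^2-5\|w\|^2-q\|e\|^2\ge\big(\tfrac12-\tfrac34q\big)\|e'\|^2-(7p^2+q)\|e\|^2-18\varepsilon_n^2.$$
Since $7p^2+\frac74q\le\frac7{16}$, it follows that
$$V_n-V_{n+1}\ge2\Sigma(\zeta_n)+\tfrac2q\|g_n\|^2+\tfrac1{32}\big(\|e\|^2+\|e'\|^2\big)-18\varepsilon_n^2.$$
Finally,
$$\|c_n\|^2\le2\|g_n\|^2+\tfrac1{32}\|r-\beta e\|^2\le2\|g_n\|^2+\tfrac16\big(\|e\|^2+\|e'\|^2+\varepsilon_n^2\big),$$
and (6) follows. □

For the iterates we may take $\varepsilon_n=0$. Thus $V_n\le R^2$ and
$$\sum_{n\ge0}\big(\|c_n\|^2+\|\Delta x_n\|^2\big)\le64R^2.\tag{7}$$
In the rest of this section $R\le1$. From $\|x_0\|\le1+p(\|x_0\|+1)$ and $\|x_n\|\le1+p\|x_{n-1}\|$ we get $\|x_n\|\le2$ for $n\ge0$. By (3) and Lipschitz continuity, $\{\zeta_n\}$ is bounded and
$$\|\zeta_i-\zeta_j\|\le K\sum_{l=-1}^{1}\|x_{i+l}-x_{j+l}\|.\tag{8}$$

We want to compare the trajectory with its own time shifts. When $B$ is nonlinear, a difference of two trajectories need not satisfy $\|w\|\le p\|e\|$. We overcome this by averaging.

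For probability weights $\alpha,\alpha'$ on the nonnegative integers, put
$$\zeta_\alpha=\sum_i\alpha_i\zeta_i,\qquad M(\alpha,\alpha')=\sum_{i,j}\alpha_i\alpha'_j\Sigma(\zeta_i-\zeta_j)\ge0,\qquad\Gamma(\alpha)=\tfrac12M(\alpha,\alpha).$$
Expanding the quadratic form gives the first relation below. Lemma 2.1, (4) and $4p\le1$ give the second:
$$M(\alpha,\alpha')=\Sigma(\zeta_\alpha-\zeta_{\alpha'})+\Gamma(\alpha)+\Gamma(\alpha'),\qquad\|b_\alpha-Bx_\alpha\|^2\le\Gamma(\alpha).\tag{9}$$
Let $t=\frac1{40}$ and let $\delta_n$ be the unit mass at $n$. Define
$$\nu_n=\sum_{i\ge0}t(1-t)^i\delta_{n+i}=t\delta_n+(1-t)\nu_{n+1},\qquad\bar\zeta_n=\zeta_{\nu_n},\qquad\Gamma_n=\Gamma(\nu_n).$$
The relations (3) are linear and shift invariant, so $\{\bar\zeta_n\}$ satisfies them for $n\ge1$.

**Lemma 3.5.** *For $n\ge1$, we have $\|\Delta\zeta_n\|^2\le K/n$, $\|\bar\zeta_n-\zeta_n\|^2\le K/n$ and $\sum_{j\ge n}\Gamma_j\le K/n$.*

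*Proof.* Put $Z_n=\zeta_n-\bar\zeta_n$. By (7) and (8), $\sum_n\|\zeta_{n+i}-\zeta_n\|^2\le Ki^2$. Consequently
$$\sum_n\big(\|Z_n\|^2+\Gamma_n\big)\le K.\tag{10}$$
We have $\Gamma_n=(1-t)^2\Gamma_{n+1}+t(1-t)M(\delta_n,\nu_{n+1})$. Together with (9), this gives
$$\Sigma(Z_n)=M(\delta_n,\nu_n)-\Gamma_n=\tfrac{1-t}t\big(\Gamma_n-(1-t)\Gamma_{n+1}\big).$$
Also $\Delta Z_n=\zeta_n-\zeta_\alpha$ with $\alpha=(1-t)\delta_{n-1}+t\nu_n$. By (9), Lemma 3.4 applies to $\{Z_n\}$ with
$$\varepsilon_n^2=\Gamma(\alpha)=\Gamma_{n-1}-(1-2t)\Gamma_n.$$
Summing these two identities over $n\le j<N$ gives
$$\sum\Sigma(Z_j)\ge(1-t)\sum\Gamma_j-40\Gamma_N,\qquad\sum\varepsilon_j^2\le\Gamma_{n-1}+2t\sum\Gamma_j.$$
Since $2(1-t)-38t=1$, inequality (6) yields, for $1\le n\le N$,
$$V_N(Z)+\sum_{j=n}^{N-1}\Gamma_j\le V_n(Z)+19\Gamma_{n-1}+80\Gamma_N.\tag{11}$$
Letting $N\to\infty$, we get $\sum_{j\ge n}\Gamma_j\le V_n(Z)+19\Gamma_{n-1}$.

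Now fix $N$. By (10), some $n\in[1,N]$ satisfies $V_n(Z)+19\Gamma_{n-1}\le K/N$. Hence $\sum_{j\ge N}\Gamma_j\le K/N$, and then (11) gives $V_N(Z)\le K/N$.

In particular, $U_n=u_n-\bar u_n$ satisfies $\|U_n\|^2\le K/n$. For $n\ge2$,
$$\Delta x_n+\Delta b_{n-1}=\Delta u_n=U_n-U_{n-1}/(1-t).$$
Thus $\|\Delta x_n\|\le Kn^{-1/2}+\frac14\|\Delta x_{n-1}\|$, and induction gives $\|\Delta x_n\|\le Kn^{-1/2}$. The remaining claims follow from (8) and the definition of $\bar\zeta_n$. □

The next lemma is the key estimate. If the trajectory nearly returns after $k$ steps, then all later values of $C$ nearly repeat with period $k$.

**Lemma 3.6.** *For all $n\ge2$ and $k\ge1$,*
$$\sum_{j\ge n}\|\bar c_{j+k}-\bar c_j\|^2\le K\big(\|x_{n+k}-x_n\|^2+1/n\big).$$

*Proof.* Put $Z_j=\bar\zeta_{j+k}-\bar\zeta_j$ and $M_j=M(\nu_{j+k},\nu_j)$. By (9), $\Sigma(Z_j)=M_j-\Gamma_j-\Gamma_{j+k}$. Since $\Delta\bar\zeta_j=t(\bar\zeta_j-\zeta_{j-1})$, we have
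$$\Delta Z_j=2t(\zeta_\alpha-\zeta_{\alpha'}),\qquad\alpha=\tfrac12(\nu_{j+k}+\delta_{j-1}),\quad\alpha'=\tfrac12(\nu_j+\delta_{j+k-1}).$$
By (9), Lemma 3.4 applies to $\{Z_j\}$ with
$$\varepsilon_j^2=8t^2\big(\Gamma(\alpha)+\Gamma(\alpha')\big)=2t^2\big(\Gamma_j+\Gamma_{j+k}+M(\nu_{j+k},\delta_{j-1})+M(\delta_{j+k-1},\nu_j)\big).$$
Expanding $M_{j-1}$ shows that the last two terms in the bracket add up to at most $M_{j-1}/(t(1-t))$. As $38t/(1-t)<1$, we get $19\varepsilon_j^2\le\Gamma_j+\Gamma_{j+k}+M_{j-1}$. Thus (6) gives
$$V_j(Z)-V_{j+1}(Z)\ge\tfrac1{64}\|\bar c_{j+k}-\bar c_j\|^2+2M_j-M_{j-1}-3(\Gamma_j+\Gamma_{j+k}).$$
Summing and using Lemma 3.5, we obtain
$$\tfrac1{64}\sum_{j\ge n}\|\bar c_{j+k}-\bar c_j\|^2\le V_n(Z)+M_{n-1}+K/n\le K\big(\|Z_n\|^2+\|Z_{n-1}\|^2+1/n\big).$$
By (8) and Lemma 3.5, both $\|Z_n\|$ and $\|Z_{n-1}\|$ are at most $K(\|x_{n+k}-x_n\|+n^{-1/2})$. □

We can now treat general problems.

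**Theorem 3.7.** *Under Assumptions 3.1 and 3.2, the following hold for all $n\ge2$:*

*(i) $E_\infty(n)\le Kn^{-1/2}$;*

*(ii) $E_d(n)\le Kn^{-\frac12-\frac1{2d+2}}$ for every $d\ge1$;*

*(iii) $E_d(n)\ge K^{-1}n^{-\frac12-\frac3d}$ for every even $d\ge6$.*

*Proof.* For (i) and (ii) we may assume $n\ge4$. By Lemma 3.5 it suffices to bound $\|\bar c_n\|^2$. By (7), and by Lemma 3.6 with $k=1$,
$$\sum_{j\ge0}\|\bar c_j\|^2\le K,\qquad\sum_{j\ge n}\|\bar c_{j+1}-\bar c_j\|^2\le K/n.\tag{12}$$

(i) Apply Lemma 2.2 to $\{\bar c_j\}$.

(ii) Apply Lemma 2.2 to $f_j=\bar c_{j+k}-\bar c_j$, using (12) and Lemma 3.6. For every integer $i\in[n/2,n]$ and every $k\ge0$, we obtain
$$\|\bar c_{n+k}-\bar c_n\|^2\le Kn^{-1/2}\big(\|x_{i+k}-x_i\|+n^{-1/2}\big).\tag{13}$$
Let $h=n^{-1/(2d+2)}$. By the usual volume bound, the ball of radius $2$ in $\mathbb R^d$ is covered by at most $h^{-d}$ balls of radius $6h$. One of them contains $x_j$ for at least $nh^d/2$ indices $j\in[n/2,n]$. Let $i$ be the smallest of these indices.

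There are then at least $nh^d/2$ values $k\ge0$ with $\|x_{i+k}-x_i\|\le12h$. By (12), one of them satisfies $\|\bar c_{n+k}\|^2\le K/(nh^d)$. Now (13) gives
$$\|\bar c_n\|^2\le K\big(hn^{-1/2}+n^{-1}+n^{-1}h^{-d}\big)\le3Khn^{-1/2}.$$

(iii) This is proved in Example 4.1. □

For affine problems, the dependence on the dimension is quite different.

**Theorem 3.8.** *Under Assumptions 3.1 and 3.2, for all $n\ge2$ and $d\ge3$,*
$$K^{-1}\min\{d/n,n^{-1/2}\}\le E_d^{\rm aff}(n)\le K\min\{d/n,n^{-1/2}\}.$$
*The upper bound also holds for $d=1,2$.*

*Proof.* After normalization, the map $T:(x_n,x_{n-1})\mapsto(x_{n+1},x_n)$ is linear on $\mathbb R^{2d}$. By the Cayley-Hamilton theorem, each coordinate of $c_n$ satisfies a recurrence of order $2d$. Lemma 2.3 and (7) give $\|c_n\|^2\le128d/(n+1)$. Theorem 3.7(i) completes the upper bound. The lower bound is proved in Example 4.2. □

Theorems 3.7 and 3.8 immediately identify the dimension at which the Hilbert space order is reached.

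**Corollary 3.9.** *Let $\{d_n\}$ be positive integers. Under Assumptions 3.1 and 3.2,*
$$\liminf\sqrt n\,E_{d_n}(n)>0\iff\liminf\frac{d_n}{\log n}>0,$$
$$\liminf\sqrt n\,E^{\rm aff}_{d_n}(n)>0\iff\liminf\frac{d_n}{\sqrt n}>0.$$

The constants so far do not depend on $\beta$. Our last theorem determines its effect on affine problems.

**Theorem 3.10.** *Let Assumptions 3.1 and 3.2 hold, and put $\kappa=1-\frac12\lambda L_2(1-\beta)^2$. Then*
$$\lim_{n\to\infty}\sqrt n\,E_\infty^{\rm aff}(n)=\frac{L_2}{4\lambda\sqrt{\pi\kappa}}.$$

*Proof.* In normalized variables, the claim is that $\sqrt n\sup\|c_n\|^2\to q/(4\sqrt{\pi\kappa})$. The lower bound is proved in Example 4.3.

For the upper bound, let $\xi=(x_0,x_{-1})$, let $T$ be the linear iteration map, and put $D=T-I$. We regard $V=V_0$ as a quadratic form in $\xi$, and $g=g_0$ as a linear map. In the notation of Lemma 3.4 with $n=0$, put $s=e'-e$. Then $V(D\xi)=\|e'+w\|^2+\mu\|s\|^2$.

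Fix $0<\kappa'<\kappa$, and consider the following quadratic form in $(e,w,s)$:
$$\Phi=Q+\mu\big(\|e\|^2-\|e'\|^2\big)-\kappa'V(D\xi).$$
Monotonicity gives $\langle e,w\rangle\ge0$. When $s=0$,
$$Q=\kappa\|e\|^2+\big(4-q(1-\beta)\big)\langle e,w\rangle+\big(3-\tfrac q2\big)\|w\|^2\ge\kappa\|e+w\|^2,$$
so $\Phi(e,w,0)\ge(\kappa-\kappa')(\|e\|^2+\|w\|^2)$. By Young's inequality, $\Phi(e,w,s)\ge-\Lambda\|s\|^2/64$ for some $\Lambda>0$ that depends only on the parameters.

By (6), applied to the trajectory starting from $D\xi$, we have $V(D\xi)-V(TD\xi)\ge\|s\|^2/64$. Hence, by (5), the form $W(\xi)=V(\xi)+\Lambda V(D\xi)$ satisfies
$$W(\xi)-W(T\xi)\ge\tfrac2q\|g(\xi)\|^2+\kappa'V(D\xi).\tag{14}$$

Fix an integer $r\ge1$ and put $S=T^r$. Since $T$ does not increase the seminorm $\sqrt V$,
$$W(\xi-S\xi)\le r\sum_{j<r}V(DT^j\xi)+4\Lambda V(D\xi)\le(r+4\Lambda)\sum_{j<r}V(DT^j\xi).$$
Summing (14) over $r$ steps therefore gives the hypothesis of Lemma 2.4, with
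$$\gamma=\frac{\kappa'}{r+4\Lambda},\qquad\|G\xi\|^2=\frac2q\sum_{j<r}\|g(T^j\xi)\|^2.$$

Write $n=n_0+rl$ with $\sqrt n\le n_0<\sqrt n+r$. By Lemma 3.5, $W(T^{n_0}\xi)\le1+K\Lambda/n_0$, and $\|g_{n+j}-c_n\|\le Kr/\sqrt n$ for $0\le j<r$. Applying Lemma 2.4 to $T^{n_0}\xi$, we obtain
$$\limsup_{n\to\infty}\sqrt n\,\sup\|c_n\|^2\le\frac q{4\sqrt{\pi\gamma r}}.$$
Let $r\to\infty$ and then $\kappa'\uparrow\kappa$. □

**Remark 3.11.** (a) The constant in Theorem 3.10 decreases strictly on $0\le\beta\le1$. It is smallest at $\beta=1$, the value that performed worst in the LASSO experiments of [11]. Under Assumption 3.2, the gain over $\beta=0$ is a factor of at most $\sqrt{8/7}$.

(b) All our lower bounds concern the worst case at a prescribed $n$, and the data depend on $n$. The operator $A$ in the examples is not a subdifferential, so they say nothing about convex minimization.

(c) Theorem 3.7 gives the order $1/d$ of the gain in the exponent, but not its exact value. We also do not determine the analogue of the constant in Theorem 3.10 for nonlinear problems.

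## 4 Worst-Case Examples

We work in normalized variables, with $B=0$ and $H=H_0\times\mathbb R$. Given a linear firmly nonexpansive map $J$ on $H_0$, define $A$ by $J_A(x,y)=(Jx,0)$. Given a unit vector $v\in H_0$ and $0<\epsilon<1$, put $\hat v=(\epsilon v,\sqrt{1-\epsilon^2})$. We start in $H_0\times\{0\}$, so the iterates remain there.

In the first two examples, $C$ is one of the $\frac1q$-cocoercive maps
$$Cx=q\big(\langle\hat v,x\rangle-\epsilon\tau\big)_+\hat v\quad(\tau>0),\qquad\text{or}\qquad Cx=q\langle\hat v,x\rangle\hat v.$$
Put $\phi_j=(\langle v,z_j\rangle-\tau)_+$ in the first case and $\phi_j=\langle v,z_j\rangle$ in the second. Then
$$x_{j+1}=J(x_j-q\epsilon^2\phi_jv),\qquad\|c_j\|=q\epsilon|\phi_j|.$$

Fix $n\ge2$. We identify each real plane with $\mathbb C$. The map $J$ will be diagonal, with entries $e^{i\theta_l}\cos\theta_l$, where $0\le\theta_l\le n^{-1/2}$, and possibly one real entry $n/(n+1)$. Such a map is firmly nonexpansive.

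For $w\in H_0$ with $\|w\|\le2$, define the free trajectory
$$x_j^0=J^{j-n}\big((1+\beta)I-\beta J^{-1}\big)^{-1}w,\qquad j\ge-1.$$
Its extrapolated points are $z_j^0=J^{j-n}w$. The entries of $(1+\beta)I-\beta J^{-1}$ are $1+i\beta\tan\theta_l$ and $1-\beta/n$, and $-\log\cos\theta_l\le\theta_l^2$. Hence the starting points $x_{-1}=x_{-1}^0$ and $x_0=x_0^0$ have $R\le K$. Dividing them and $\tau$ by $K$ achieves $R\le1$ at the cost of a constant factor. Moreover,
$$x_j-x_j^0=-q\epsilon^2\sum_{k=1}^j\phi_{j-k}J^kv.\tag{15}$$

### 4.1 A Half-Space That Is Entered Late

**Example 4.1.** Let $d=2m+2\ge6$ and $H_0=\mathbb C^m\times\mathbb R$. Take $h$, $\omega_l$ and $\varphi$ from Lemma 2.5, and put $\theta=(8n)^{-1/2}$ and $\theta_l=\theta\omega_l$. Let $J$ have the entry $n/(n+1)$ on the real coordinate of $H_0$. Choose
$$v=2^{-1/2}\big(m^{-1/2},\dots,m^{-1/2},1\big),\qquad w=2^{1/2}\big(m^{-1/2},\dots,m^{-1/2},-\tfrac12\big).$$
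Put $f_j=\langle v,z_j^0\rangle$, so that $f_n=\frac12$. For $0\le k\le n$, we have $\cos^{-k}\theta_l\le e^{k\theta^2}\le1+\frac k{4n}$. Therefore
$$f_{n-k}=\frac1m\sum_l\frac{\cos k\theta_l}{\cos^k\theta_l}-\frac12\Big(1+\frac1n\Big)^k\le\frac12-\frac12\varphi(k\theta)^2-\frac k{4n}.\tag{16}$$

We use the first, nonlinear, choice of $C$, with
$$\eta=\frac{h^2}2,\qquad\tau=\frac12-\eta,\qquad k_0=\Big\lceil\frac{400h}\theta\Big\rceil,\qquad\epsilon^2=\frac1{3k_0}.$$
Suppose $k_0\le k\le n$. If $k\ge2h^2n$, then $k/(4n)\ge\eta$. Otherwise $400h\le k\theta\le h^2\sqrt n$, so $\varphi(k\theta)\ge h$. In both cases (16) gives $f_{n-k}\le\tau$. By induction and (15), $\phi_j=0$ for $0\le j\le n-k_0$.

Let $\mathcal D=\max_{j\le n}\|x_j-x_j^0\|$. Then $\|z_j-z_j^0\|\le3\mathcal D$, and (16) gives $0\le\phi_j\le\eta+3\mathcal D$ for $j\le n$. By (15),
$$\mathcal D\le q\epsilon^2k_0(\eta+3\mathcal D)\le\tfrac1{12}(\eta+3\mathcal D).$$
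Thus $\mathcal D\le\eta/9$ and $\phi_n\ge2\eta/3$. Since $h\sqrt n\ge\frac1{13}$, we have $k_0\le Kh\sqrt n$. Consequently
$$\|c_n\|^2\ge\frac{q^2h^4}{27k_0}\ge K^{-1}n^{-\frac12-\frac3d}.$$
This proves Theorem 3.7(iii).

### 4.2 Affine Problems in Finite Dimension

**Example 4.2.** Let $d\ge3$ and $m=\min\{\lfloor(d-1)/2\rfloor,\lceil\sqrt n/7\rceil\}$. Take $H_0=\mathbb C^m$, $\theta_l=2\pi l/n$ for $0\le l<m$, and $v=w=m^{-1/2}(1,\dots,1)$. We use the linear choice of $C$.

The entries of $J$ are $e^{i\theta_l-\sigma_l/n}$ with $0\le\sigma_l\le1$. Expand $e^{-k\sigma_l/n}$ in a power series and apply the discrete Parseval identity. For real $h_1,\dots,h_n$, this gives
$$\Big\|\sum_{k=1}^nh_kJ^kv\Big\|\le\sum_{r\ge0}\frac1{r!}\Big(\frac1m\sum_l\Big|\sum_kh_k(k/n)^re^{ik\theta_l}\Big|^2\Big)^{1/2}\le e\sqrt{\frac nm}\Big(\sum_kh_k^2\Big)^{1/2}.$$
By (7), $\sum_j\phi_j^2\le K/\epsilon^2$. Hence (15) gives $\|x_j-x_j^0\|\le K\epsilon\sqrt{n/m}$ for $j\le n$.

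Take $\epsilon=\epsilon_0\sqrt{m/n}$, with $\epsilon_0>0$ so small that this bound is at most $\frac16$. Since $\langle v,z_n^0\rangle=1$, we obtain $\phi_n\ge\frac12$. Thus
$$\|c_n\|^2\ge K^{-1}m/n,\qquad m\ge\min\{d/4,\sqrt n/7\}.$$
This proves the lower bound in Theorem 3.8.

### 4.3 Attaining the Asymptotic Constant

**Example 4.3.** This construction borrows the idea of impedance matching: a wave is transported towards a rank-one absorber tuned to capture it.

Let $U$ be the backward shift on $H_0=\ell^2$, and take $J=\frac12(I+U)$. For $|\xi|<1$, the vector $k_\xi=(1,\xi,\xi^2,\dots)$ satisfies $Uk_\xi=\xi k_\xi$. Fix $0<q'<q$ and put
$$\kappa'=1-\tfrac12q'(1-\beta)^2,\qquad\frac\sigma{1+\sigma}=\tfrac12q'(1-\beta),\qquad\omega(\xi)=\frac{1-\xi}{1+\xi},\qquad\psi=\frac{\sigma\omega}{1+\sigma\omega/q'}.$$
The rational function $\psi$ has no pole in the closed unit disc, and $|1-2\psi/q'|\le1$ there. By von Neumann's inequality, $\psi(U)$ is $\frac1{q'}$-cocoercive.

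For $r<1$ close to $1$, let
$$v=\sqrt{1-r^2}\,k_r,\qquad\Omega=\omega(r)+\psi(r),\qquad\epsilon^2=\Omega/q'.$$
Define $C=C_0+C_1$, where $C_0=\psi(U)\oplus0$ and $C_1=q'\langle\hat v,\cdot\rangle\hat v$. Since $|\langle C_0x,C_1x\rangle|\le\epsilon\|C_0x\|\|C_1x\|$, we have
$$\|Cx\|^2\le(1+\epsilon)q'\langle Cx,x\rangle.$$
As $\epsilon\to0$ when $r\to1$, the operator $C$ is $\frac1q$-cocoercive for $r$ close to $1$. Fix such an $r$.

Start from $x_{-1}=x_0$, so that $R=\|x_0\|$, and put $\phi_j=\langle v,z_j\rangle$. Then
$$x_{j+1}=J\big(x_j-\psi(U)z_j-\Omega\phi_jv\big).$$
The last coordinate of $c_n$ shows that
$$\|c_n\|^2\ge q'\Omega(1-\epsilon^2)\phi_n^2.\tag{17}$$

The number $\phi_n$ is a bounded linear functional of $x_0$. Extend it complex linearly, and let $F_n(\xi)$ be its value at $k_\xi$. For $x_0=k_\xi$ we have $x_j=\alpha_jk_\xi+\eta_jv$, with $\alpha_{-1}=\alpha_0=1$ and $\eta_{-1}=\eta_0=0$. Writing $\tilde\alpha_j=\alpha_j+\beta\Delta\alpha_j$ and $\tilde\eta_j=\eta_j+\beta\Delta\eta_j$, we find
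$$\alpha_{j+1}=\frac{\alpha_j-\psi(\xi)\tilde\alpha_j}{1+\omega(\xi)},\qquad\eta_{j+1}=\frac{\eta_j-\psi(r)\tilde\eta_j-\Omega F_j}{1+\omega(r)},\qquad F_j=\frac{\sqrt{1-r^2}}{1-r\xi}\tilde\alpha_j+\tilde\eta_j.\tag{18}$$
These functions of $\xi$ are rational, with no poles in the closed disc. By Parseval's identity,
$$\sup_{\|x_0\|\le1}\phi_n^2=\frac1{2\pi}\int_{-\pi}^\pi|F_n(e^{i\theta})|^2d\theta.\tag{19}$$

Take $\xi=e^{is/\sqrt n}$ with $s$ fixed, and let $n\to\infty$. The characteristic roots of the recurrence for $\alpha_j$ tend to $1$ and $0$. The first root $\rho$ solves
$$(1+\omega)\rho=1-\psi\cdot(1+\beta-\beta/\rho).$$
Substituting $\log\rho=-\ell_1\omega-\ell_2\omega^2+O(\omega^3)$ and comparing coefficients gives
$$\ell_1=1+\sigma,\qquad\ell_2=\tfrac12\ell_1^2-\ell_1-\sigma^2/q'-\beta\sigma\ell_1=-\tfrac12\kappa'\ell_1^2.$$
Since $\omega=-i\tan(s/(2\sqrt n))$, it follows that $|\rho|^{2n}\to e^{-\kappa'(1+\sigma)^2s^2/4}$. Moreover, $\alpha_j=\rho^j+o(1)$ uniformly for $-1\le j\le n$.

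Eliminating $F_j$ from (18) gives $\eta_{j+1}=\gamma_1\eta_j+\gamma_2\eta_{j-1}+h_j$. For $r$ close to $1$, the fixed coefficients $\gamma_1,\gamma_2$ are nonnegative and have sum less than $1$. So $\{\eta_j\}$ is the convolution of $\{h_j\}$ with a fixed summable sequence. The terms $h_j$ are uniformly bounded for $j\le n$, and $h_{n-k}-h_n\to0$ for each fixed $k$.

By dominated convergence, $\eta_n$ and $\eta_{n-1}$ are both within $o(1)$ of the equilibrium value $h_n/(1-\gamma_1-\gamma_2)$. By (18) and the choice of $\Omega$, the equilibrium relation is $\eta=-F$. Therefore
$$F_n=\tfrac12\,\omega(r)^{-1/2}\rho^n+o(1).$$
Fatou's lemma, (17) and (19) now give
$$\liminf_{n\to\infty}\sqrt n\,\sup\|c_n\|^2\ge\frac{q'\Omega(1-\epsilon^2)}{8\pi\,\omega(r)}\int_{\mathbb R}e^{-\kappa'(1+\sigma)^2s^2/4}ds=\frac{\Omega(1-\epsilon^2)}{(1+\sigma)\,\omega(r)}\cdot\frac{q'}{4\sqrt{\pi\kappa'}}.$$
The first factor on the right tends to $1$ as $r\to1$. Letting $q'\uparrow q$ completes the proof of Theorem 3.10.
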